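# The Computational Price of Risk in Adversarial Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic Markov decision processes (MDPs) with adversarial losses and an unknown transition function, where a performance criterion $g$ is applied to the loss that an episode actually incurs. We determine the computational cost of learning for every convex $g$, up to logarithms in the exponent. Let $N$ be the size of the MDP, and let $\rho_m(g)$ be the uniform error of the $m$-th Bernstein polynomial of $g$. We achieve average regret $O(\rho_m(g))$ against all history-dependent policies in time $N^{\tilde O(m)}$, for any episode length. Under Gap-ETH, regret that is smaller by a constant factor requires time $N^{\Omega(m)}$. For the standard risk measures, average regret $\epsilon$ costs $N^{\tilde\Theta(1/\epsilon)}$ under mean-variance and entropic risk, and $N^{\tilde\Theta(1/\epsilon^2)}$ under conditional value at risk.

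## 1 Introduction

An adversarial MDP (Even-Dar et al., 2009) describes an environment with fixed dynamics and losses that change from one episode to the next. The usual objective is the expected loss. Rosenberg and Mansour (2019) argued that applications need other objectives, and risk-sensitive ones in particular. They gave an efficient no-regret algorithm for Lipschitz convex functions of the occupancy measure.

Such functions cannot express the risk of a whole episode. Suppose that each step offers two actions, with losses $0$ and $1$. One policy tosses a coin at every step. Another tosses a single coin and repeats the chosen action throughout. The two have the same occupancy measure. Yet the average loss of the first is close to $1/2$, while the second has the worst possible outcome in half of the episodes. To distinguish them, the criterion must move inside the expectation.

We ask which criteria can still be learned after this change, and at what cost. The answer is given by
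$$\rho_m(g)=\max_{a\in[0,1]}\Big|\,\mathbb E\,g\big(\mathrm{Bin}(m,a)/m\big)-g(a)\Big|,$$
the largest premium that $g$ attaches to the fluctuations of $m$ coin tosses. The expectation in this formula is the Bernstein polynomial $B_mg(a)$.

Our main contribution is an algorithm that achieves average regret $O(\rho_m(g))$ in time $N^{O(m\log^8m)}$ for every continuous $g$ (Theorem 5.1). We prove a matching conditional lower bound for each convex, non-affine $g$ separately (Theorem 6.1), and extend both bounds to three standard risk measures (Theorem 7.1). Some consequences follow.

| Criterion of the realized average loss $z$ | Time for average regret $\epsilon$ |
|---|---|
| Moments $z^c$ with $c>1$; exponential disutility | $N^{\tilde\Theta(1/\epsilon)}$ |
| Mean-variance; entropic risk | $N^{\tilde\Theta(1/\epsilon)}$ |
| Shortfall $(z-\frac12)_+^c$ with $1\le c\le2$ | $N^{\tilde\Theta(\epsilon^{-2/c})}$ |
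| Conditional value at risk (CVaR) | $N^{\tilde\Theta(1/\epsilon^2)}$ |
| Power utility $1-(1-z)^c$ with $0<c<1$ | $N^{\tilde\Theta(\epsilon^{-1/c})}$ |

The main challenge is memory. A risk-sensitive policy normally keeps track of its accumulated loss. Here the loss function is revealed only after the episode, so the policy needs a short summary of its past that suits every loss function. A random sample of $m$ past steps is a natural choice. However, a policy that sees its sample can correlate its later actions with the sampling error. The direct analysis therefore gives error $m^{-1/2}$ even for $g(z)=z^2$, where $\rho_m(g)=1/(4m)$.

To remove this first-order error, we make the policy announce forecasts of its own future. The forecasts are used to cancel the error, and a convex penalty charges the policy when they are biased.

### 1.1 Related Work

For the expected loss, Zimin and Neu (2013) optimized over occupancy measures with known transitions, and Rosenberg and Mansour (2019) added confidence sets. The dependence on the number of states was improved by Tiapkin et al. (2025) and, under bandit feedback, by Kulkarni et al. (2026) and Li and Tsuchiya (2026). Marin Moreno et al. (2025) study convex objectives. In all these works the objective is a function of the occupancy measure.

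Mutti et al. (2022) emphasized the difference between placing a criterion inside and outside the expectation. For a fixed loss function, the inside version is solved by adding the accumulated loss to the state (Bäuerle and Rieder, 2014). Peng et al. (2025) treat several loss functions, in time exponential in their number. Our benchmark involves $T$ loss functions, so this approach is exponential in $T$, while working with complete histories is exponential in the episode length. Bampis et al. (2019) prove hardness for several online min-max problems. We know of no earlier characterization of the running time by the criterion.

We borrow several tools. Sampling is the basis of approximation schemes for dense problems (Arora et al., 1995). Ben-Eliezer and Yogev (2020) showed that reservoir sampling (Vitter, 1985) tolerates a stream that depends on the sample, and Lemma A.2 is a form of their argument. We also use merge-and-reduce (Bentley and Saxe, 1980), the indexing of Fenwick (1994), and multilevel Monte Carlo (Giles, 2008). Our forecasts resemble the untrusted stream annotations of Chakrabarti et al. (2009). The lower bound starts from the standard grouping of clauses (see Aaronson et al., 2014).

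Section 2 defines the model. Section 3 reduces it to convex optimization over the occupancy measures of a larger MDP. Sections 4 and 5 give the algorithm and its regret. Section 6 proves the lower bound, and Section 7 treats risk measures.

## 2 Problem Formulation

The state space $X$ consists of layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, and $A$ is the action space. An unknown transition function $P$ moves the learner from each layer to the next. Let $\mathcal E=\bigcup_kX_k\times A\times X_{k+1}$ be the set of transitions, and let $N=|\mathcal E|\ge2$.

For a loss function $\ell:\mathcal E\to[0,1]$ and a list $w$ of transitions, $\ell(w)$ denotes the average of $\ell$ over the list. A trajectory $U$ is a list of $L$ transitions, so $\ell(U)$ is its total loss divided by $L$.

In episode $t$, the adversary picks a loss function $\ell_t$ and a continuous criterion $g_t:[0,1]\to[0,1]$, possibly depending on earlier episodes. The learner executes a policy $\pi_t$ and observes its trajectory. It then receives $\ell_t$ and $g_t$. Policies may be randomized and may depend on the whole history of the episode. The regret is
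$$R_T=\sum_{t=1}^T\mathbb E[g_t(\ell_t(U))\mid P,\pi_t]-\min_\pi\sum_{t=1}^T\mathbb E[g_t(\ell_t(U))\mid P,\pi].$$

**Definition 2.1.** Fix $\epsilon>0$ and a criterion $g$ that is used in all episodes. The *exponent* $\kappa_g(\epsilon)$ is the infimum of all $\kappa$ for which the following learner exists. On every MDP, it chooses $T$, plays $T$ episodes in total time $O(N^\kappa)$, and has expected regret at most $\epsilon T$ for every fixed loss sequence. The learner and the constant in its running time may depend on $g$ and $\epsilon$.

We need three facts from approximation theory. Define the Ditzian–Totik modulus
$$\omega_m(g)=\max\Big\{|g(a+s)+g(a-s)-2g(a)|\;:\;0\le s\le\min\big(a,\,1-a,\,\sqrt{a(1-a)/m}\big)\Big\}.$$
Throughout, $C$ and $m_0$ are absolute constants, and $C$ may change between occurrences.

**Lemma 2.2** (Totik, 1994; Ditzian and Totik, 1987). *For every continuous $g$, integer $m\ge m_0$ and $z\in[0,1]$:*

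1. $C^{-1}\omega_m(g)\le\rho_m(g)\le C\omega_m(g)$;
2. $\omega_{m/2}(g)\le C\omega_m(g)$;
3. $z(1-z)\,|(B_mg)''(z)|\le Cm\,\omega_m(g)$.

The first statement is Totik's theorem. The others follow from the equivalence of the modulus with a $K$-functional and from the derivative bounds for $B_m$ (Ditzian and Totik, Chapters 2 and 9). The first statement gives the following rates.

**Example 2.3.** If $g$ is non-affine and $C^2$ on $(0,1)$, with $z(1-z)g''(z)$ bounded, then $\rho_m(g)=\Theta(1/m)$. This covers $e^{\lambda(z-1)}$ for $\lambda>0$. It also covers $z^c$ for $c>1$, the nonlinear part of the risk criterion of Rosenberg and Mansour.

**Example 2.4.** For $g(z)=(z-\frac12)_+^c$ with $1\le c\le2$, we have $\rho_m(g)=\Theta(m^{-c/2})$.

**Example 2.5.** For $g(z)=1-(1-z)^c$ with $0<c<1$, we have $\rho_m(g)=\Theta(m^{-c})$.

## 3 Occupancy Measures with Memory

We equip the MDP with a memory that does not depend on the losses or on the criterion. Given $m\ge m_0$, let $\Lambda\ge2$ be the smallest integer with $2^\Lambda\ge216\Lambda^6m$, and put
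$$r=2^\Lambda,\qquad n=r^2,\qquad\tau=216\Lambda^3/r.$$
Then $r=O(m\log^6m)$ and $\Lambda^3\tau\le1/m$.

**Samples.** After each transition, feed $n$ copies of it into a stream. Cut the $nL$ items of the stream into $n$ consecutive blocks of length $L$. During a block keep a single item, called the reservoir, and replace it by the block's $i$-th item with probability $1/i$. Let $z_j$ be the reservoir at the end of block $j$. We call this moment *checkpoint $j$*.

**Sketches and forecasts.** Let $I_j$ be the interval of integers that ends at $j$ and whose length is the largest power of two dividing $j$. The memory holds a stack of frames, each associated with an interval. At checkpoint $j$ the following happens.

1. The learner chooses a *forecast* $y_j\in Y=\mathcal E^{r(\Lambda+1)}$. This is an additional action.
2. A *sketch* of the interval $\{j\}$ is created, consisting of $r$ copies of $z_j$.
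3. While the top frame's interval is as long as the current one, that frame is popped and the two intervals are merged. The new sketch consists of $r$ independent uniform draws from the $2r$ entries of the two old sketches.
4. The current interval is now $I_j$. A frame containing its sketch $K_j$, the forecast $y_j$ and the latest transition is pushed, and the reservoir is emptied.

Let $s_j$ be the resulting stack, with $s_0$ empty. Its intervals partition $\{1,\dots,j\}$ according to the binary expansion of $j$. For $j<n$, frame $j$ is popped at checkpoint $j^+=j+|I_j|$. In particular, $s_j$ is a bottom segment of $s_{j^+-1}$.

**The lifted MDP.** A lifted state consists of a clock, the latest transition, the reservoir and the stack. There are *real steps*, in which an action of $A$ is taken, and *internal steps*, namely reservoir updates and checkpoints. The transition probabilities of internal steps are known. Immediately after checkpoint $j$, the lifted state is determined by $s_j$. The stack has at most $2\Lambda$ frames, so the lifted MDP has size
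$$N^{O(r\Lambda^2)}=N^{O(m\log^8m)}$$
and can be constructed in that time. Every lifted policy can be executed in the original MDP.

Let $\Delta$ be the polytope of unit flows through the lifted MDP that obey the known probabilities on internal steps. For a real step, $q(\xi,a,x')$ denotes the flow from lifted state $\xi$ through action $a$ to the next real state $x'$. No restriction is placed on the distribution of $x'$.

Normalizing $q\in\Delta$ gives a policy $\pi^q$ and a transition function on the lifted states. Together they define a Markov process with occupancy measure $q$, whose expectation we write as $\mathbb E_q$. At states with no flow, $\pi^q$ is arbitrary.

The *record* of checkpoint $j$ is $(j,s_{j-1},z_j,s_j)$. Let $p(q)$ be the distribution of the record of a uniformly random checkpoint. It is a linear function of $q$, taking values in a simplex of dimension $d=N^{O(r\Lambda^2)}$.

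The next theorem is the core of the upper bound. It is proved in Appendix A.

**Theorem 3.1.** *To each policy $\pi$ one can associate $q^\pi\in\Delta$ whose real steps follow $P$, and to each pair $(g,\ell)$ a convex function $f$ on the simplex, such that the following hold.*

1. *The value of $f$ and a subgradient can be computed in time $N^{O(r\Lambda^2)}$, without knowing $P$. Both are bounded in sup norm by $F=O(mn\Lambda^4)$.*
2. *For every $q\in\Delta$,* $\;\mathbb E_q\,g(\ell(U))\le f(p(q))+C\rho_m(g)$.
3. *For every policy $\pi$,* $\;f(p(q^\pi))\le\mathbb E[g(\ell(U))\mid P,\pi]+C\rho_m(g)$.

Since $q^\pi$ does not depend on $(g,\ell)$, it can serve as a fixed comparator for all episodes.

## 4 The Algorithm

The algorithm runs entropic Follow the Regularized Leader on the functions of Theorem 3.1. It handles the unknown dynamics by the method of Rosenberg and Mansour (2019), optimizing over all flows whose transitions are statistically plausible.

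### 4.1 Confidence Sets

Let $N_t(x,a)$ count the visits to $(x,a)$ before episode $t$. Let $\bar P_t(\cdot|x,a)$ be the empirical next-state distribution, taken to be zero if there were no visits. These statistics are pooled over all memory contents. For $x\in X_k$ put
$$\epsilon_t(x,a)=\sqrt{\frac{2|X_{k+1}|\,\iota}{\max\{1,N_t(x,a)\}}},\qquad\iota=\ln\frac{2T|X||A|}{\delta}.$$

Set $\Delta_0=\Delta$. Let $\Delta_t$ consist of those $q\in\Delta_{t-1}$ that satisfy
$$\sum_{x'}\big|q(\xi,a,x')-\bar P_t(x'|x,a)\,q(\xi,a)\big|\le\epsilon_t(x,a)\,q(\xi,a)$$
on every real step. Here $x$ is the real state of $\xi$, and $q(\xi,a)=\sum_{x'}q(\xi,a,x')$.

**Lemma 4.1.** *With probability at least $1-\delta$, we have $\|\bar P_t(\cdot|x,a)-P(\cdot|x,a)\|_1\le\epsilon_t(x,a)$ for all $t,x,a$. On this event, $q^\pi\in\Delta_T$ for every $\pi$.*

*Proof.* The empirical distribution of $\nu$ samples on $S$ points has $\ell_1$ error above $\epsilon$ with probability at most $2^Se^{-\nu\epsilon^2/2}$ (Weissman et al., 2003). Take a union bound over $(x,a)$ and $\nu\le T$. ∎

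### 4.2 Optimization Problem

Let $\eta=\sqrt{\ln d/T}\,/F$. In episode $t$ the algorithm does the following.

1. It finds $q_t\in\Delta_t$ that minimizes $\Phi_t(p(q))$ to within $1/(2T^2)$, where
$$\Phi_t(p)=\eta\sum_{s<t}\langle\zeta_s,p\rangle+\sum_ip_i\ln p_i .$$
2. It executes $\pi_t=\pi^{q_t}$ and updates the counts.
3. It builds $f_t$ from $(g_t,\ell_t)$ and computes a subgradient $\zeta_t$ at $p_t=p(q_t)$.

If $\Delta_t$ is empty, the algorithm plays arbitrarily.

With one auxiliary variable for each absolute value, $\Delta_t$ is described by $tN^{O(r\Lambda^2)}$ linear constraints. The ellipsoid method therefore performs step 1 in time $\mathrm{poly}(T)\,N^{O(m\log^8m)}$. As usual, numerical data are kept to polynomially many bits.

## 5 Analysis

Let $\pi$ be the best policy in hindsight. Parts 2 and 3 of Theorem 3.1 give
$$R_T\le R^{APP}+R^{ON}+C\sum_{t=1}^T\rho_m(g_t),$$
where
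$$R^{APP}=\sum_t\Big(\mathbb E[g_t(\ell_t(U))\mid P,\pi_t]-\mathbb E_{q_t}g_t(\ell_t(U))\Big),\qquad R^{ON}=\sum_t\Big(f_t(p_t)-f_t(p(q^\pi))\Big).$$
Lemmas 5.3 and 5.4 bound these two terms and yield our main upper bound.

**Theorem 5.1.** *For every $m\ge m_0$, the algorithm takes time $\mathrm{poly}(T)\,N^{O(m\log^8m)}$ per episode. With probability at least $1-2\delta$,*
$$R_T\le C\sum_{t=1}^T\rho_m(g_t)+C|X|\sqrt{|A|T\iota}+Cm^4\sqrt{T\ln N}.$$

The criteria need not be convex, and the size of the lifted MDP enters the regret only through its logarithm.

**Corollary 5.2.** *For every continuous, non-affine $g$ and every $m\ge m_0$,*
$$\kappa_g\big(C\rho_m(g)\big)\le Cm\log^8m.$$

*Proof.* Only affine functions are fixed by $B_m$, so $\rho_m(g)>0$. Take $\delta=1/T$, and let $T$ be a sufficiently large polynomial in $N$, $m$ and $1/\rho_m(g)$. ∎

### 5.1 Bounding $R^{APP}$

**Lemma 5.3.** *With probability at least $1-2\delta$, the event of Lemma 4.1 holds and $R^{APP}\le C|X|\sqrt{|A|T\iota}$.*

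*Proof.* Couple the true execution of $\pi_t$ with the Markov process of $q_t$. They can separate only at a real step. On the event of Lemma 4.1, their next-state distributions at such a step are within total variation $\min\{1,\epsilon_t(x,a)\}$. Since $g_t\in[0,1]$,
$$R^{APP}\le\sum_t\mathbb E\Big[\sum_k\min\{1,\epsilon_t(x_k,a_k)\}\;\Big|\;P,\pi_t\Big].$$

By Azuma's inequality, with probability $1-\delta$ the right side exceeds the corresponding sum along the observed trajectories by at most $L\sqrt{2T\iota}$. We have $\sum_{\nu=0}^{K-1}\max\{1,\nu\}^{-1/2}\le3\sqrt K$. By Cauchy–Schwarz, the observed sum is therefore at most
$$\sum_k3\sqrt{2\iota\,|X_k||X_{k+1}||A|T}\le3|X|\sqrt{2\iota|A|T}.$$
Finally, $L\le|X|$. ∎

### 5.2 Bounding $R^{ON}$

**Lemma 5.4.** *On the event of Lemma 4.1, $R^{ON}\le Cm^4\sqrt{T\ln N}$ for every comparator $\pi$.*

*Proof.* Put $\Delta_{T+1}=\Delta_T$. Let $V_t$ be the minimum of $\Phi_t$ over $p(\Delta_t)$, attained at $p_t^*$. Negative entropy is $1$-strongly convex in the $\ell_1$ norm. Hence $\|p_t-p_t^*\|_1\le1/T$, and every $p\in p(\Delta_{t+1})\subseteq p(\Delta_t)$ satisfies
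$$\Phi_{t+1}(p)\ge V_t+\tfrac12\|p-p_t^*\|_1^2+\eta\langle\zeta_t,p\rangle\ge V_t+\eta\langle\zeta_t,p_t^*\rangle-\tfrac12\eta^2F^2.$$

Minimize over $p$ and sum over $t$. We have $V_1\ge-\ln d$ and $V_{T+1}\le\eta\sum_t\langle\zeta_t,p(q^\pi)\rangle$. By convexity of $f_t$,
$$R^{ON}\le\sum_t\langle\zeta_t,p_t-p(q^\pi)\rangle\le\frac{\ln d}\eta+\frac{\eta F^2T}2+F=O\big(F\sqrt{T\ln d}\big).$$
It remains to note that $F\sqrt{r\Lambda^2}=O(mr^{5/2}\Lambda^5)=O(m^4)$. ∎

## 6 Lower Bound

We use the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017). We state it in its bounded-occurrence form, which follows from the usual one by standard sparsification and degree reduction.

**Gap-ETH.** There are constants $\gamma,c_0,b>0$ with the following property. Consider 3-CNF formulas with $M$ clauses in which each variable occurs at most $b$ times. No randomized algorithm with running time $O(2^{c_0M})$ distinguishes, with probability $2/3$, satisfiable formulas from those in which every assignment violates at least $\gamma M$ clauses.

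**Theorem 6.1.** *Under Gap-ETH there are constants $c_1>0$ and $m_1$ such that, for every continuous, convex, non-affine $g$ and every $m\ge m_1$,*
$$\kappa_g\big(c_1\rho_m(g)\big)\ge c_1m.$$
*This holds even with known deterministic transitions, i.i.d. loss functions and deterministic stationary comparators.*

*Proof.* Put $\gamma_1=\gamma/(12b)$, and let $k$ be the largest even integer not exceeding $\gamma_1m/4$. Take a formula with $M\ge k$ clauses.

**The MDP.** Split the clauses into $k$ groups of size at most $2M/k$. The MDP has $L=k$ and one state in each layer. An action in layer $i$ is an assignment to the variables of group $i$ that satisfies the clauses of that group. We reject the formula if some group has no such assignment, and we repeat actions to make the action sets equally large. Thus $N\le k2^{6M/k}$.

Form a multigraph on the groups by joining, for each variable, the groups that mention it by a path. Degrees are at most $12M/k$, so greedy edge coloring partitions the edges into at most $24M/k$ matchings. Complete each matching to a perfect matching with dummy edges.

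A trajectory places a bit at each end of each edge, namely the value that the group gives to the edge's variable. Both ends of a dummy edge carry $0$. An edge is *violated* if its two bits differ. A trajectory is *bad* if it violates at least $\gamma M/b$ edges. We record two properties.

- If a trajectory is not bad, fewer than $\gamma M/b$ variables receive conflicting values. Some assignment then violates fewer than $\gamma M$ clauses.
- If a trajectory is bad, a random edge of a random matching is violated with probability at least $(\gamma M/b)/(12M)=\gamma_1$.

**The losses.** Choose $(a,s)$ as in the definition of $\omega_m$, with $a$ rational and
$$g(a+s)+g(a-s)-2g(a)\ge\omega_m(g)/2>0.$$
After replacing $\ell$ by $1-\ell$ and $g(z)$ by $g(1-z)$ if necessary, we may assume $a\le1/2$. Note that $s\le\min\{a,\sqrt{a/m}\}$. Let $h=\lceil ak\rceil\le k/2$.

Each loss function is drawn independently, as follows. Pick a uniformly random matching, $h$ of its edges uniformly at random, and a fair bit $\sigma_e$ for each chosen edge $e$. The first end of $e$ has loss $ak/h$ if its bit equals $\sigma_e$. The second end has loss $ak/h$ if its bit differs from $\sigma_e$. All other losses are zero.

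An unviolated edge contributes exactly $ak/h$. A violated edge contributes $0$ or $2ak/h$ with equal probability. For a fixed trajectory $U$, therefore,
$$\ell(U)=a+aS/h,$$
where $S$ is a sum of $V$ independent signs and $V$ is the number of chosen edges that are violated. By convexity, $\mathbb E\,g(\ell(U))\ge g(a)$. The trajectory of a satisfying assignment always has value exactly $g(a)$.

**Bad trajectories are expensive.** For a bad $U$ we have $\mathbb ES^2=\mathbb EV\ge\gamma_1h$ and $\mathbb ES^4\le3h\,\mathbb EV$. By the Paley–Zygmund inequality, $S^2\ge\gamma_1h/2$ with probability at least $\gamma_1/12$.

On this event $a|S|/h\ge s$. Indeed, if $h=1$ then $|S|=1$ and $a\ge s$. If $h\ge2$ then $h\le2ak$, so
$$a|S|/h\ge\sqrt{\gamma_1a/(4k)}\ge\sqrt{a/m}\ge s.$$
The variable $S$ is symmetric, and the second difference of a convex function is nonnegative and nondecreasing in the step. Hence
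$$\mathbb E\,g(\ell(U))\ge g(a)+\Gamma,\qquad\Gamma=\gamma_1\omega_m(g)/48 .$$

**The reduction.** Suppose a learner achieves average regret $\Gamma/4$ in time $O(N^\kappa)$. Simulate it, and accept if it ever plays a trajectory that is not bad. By the first property above, we never accept a formula in which every assignment violates $\gamma M$ clauses.

For a satisfiable formula, $\ell_t$ is independent of the trajectory of episode $t$, so
$$\Gamma T/4\ge\mathbb ER_T\ge\Gamma T\,\Pr[\text{all trajectories are bad}].$$
We therefore accept with probability at least $3/4$.

The simulation takes time $2^{6(\kappa+1)M/k}\,\mathrm{poly}(M)$, so Gap-ETH forces $\kappa\ge c_0k/6-1=\Omega(m)$. Lemma 2.2 gives $\Gamma=\Omega(\rho_m(g))$. ∎

**Corollary 6.2.** *Under Gap-ETH, no continuous, convex, non-affine criterion admits a polynomial-time learner with regret $\mathrm{poly}(N)\,T^{1-\Omega(1)}$. If such a criterion has $\rho_m(g)=\Theta(m^{-\alpha})$, then $\kappa_g(\epsilon)=\tilde\Theta(\epsilon^{-1/\alpha})$ as $\epsilon\to0$.*

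*Proof.* Such a learner would make $\kappa_g$ bounded, contradicting Theorem 6.1. The second claim combines that theorem with Corollary 5.2. ∎

## 7 Risk Measures

The most common risk measures are not expectations. They have the form $\varrho(Z)=\min_{\theta\in[0,1]}\mathbb E\,g_\theta(Z)$ (see Ben-Tal and Teboulle, 2007). For fixed $\lambda>0$ and $\alpha\in(0,1)$, we consider:

- mean-variance, with $g_\theta(z)=z+\lambda(z-\theta)^2$;
- entropic risk, with $g_\theta(z)=\theta+(e^{\lambda(z-\theta)}-1)/\lambda$;
- CVaR, with $g_\theta(z)=\theta+(z-\theta)_+/\alpha$.

Define the regret and the exponent $\kappa_\varrho$ as before, with the cost of a policy in episode $t$ being the risk of $\ell_t(U)$ under that policy. The learner may draw $\pi_t$ at random, and it pays the risk of the policy drawn.

**Theorem 7.1.** *As $\epsilon\to0$, we have $\kappa_\varrho(\epsilon)=\tilde O(1/\epsilon)$ for mean-variance and entropic risk, and $\kappa_\varrho(\epsilon)=\tilde O(1/\epsilon^2)$ for CVaR. Under Gap-ETH these exponents are $\Omega(1/\epsilon)$ and $\Omega(1/\epsilon^2)$, respectively.*

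The proof is in Appendix B.

## 8 Conclusions and Future Work

When a convex criterion is applied to the realized loss of an episode, the cost of learning is governed by the convergence of its Bernstein polynomials. Every fixed accuracy is reachable in polynomial time. Under Gap-ETH, the degree of that polynomial must grow with the accuracy unless the criterion is affine.

Our algorithm establishes the exponent and is not meant to be practical. The upper and lower bounds on the exponent differ by a factor of $\log^8m$, which we have not tried to minimize. We also do not claim that the term $|X|\sqrt{|A|T}$ is optimal. It remains open to find a similar characterization for vector-valued losses, where the geometry of the criterion should matter as well as its smoothness.

## A Proof of Theorem 3.1

A *run* is any random execution of the lifted process in which the sampling coins are fresh. Actions, forecasts and next real states may be drawn by arbitrary rules that depend on the past. Let $\mathcal F_j$ be the history of the run through checkpoint $j$.

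### A.1 Smoothing the Criterion

Let $\Psi$ be the set of $\psi\in C^2[0,1]$ with $\psi(0)=\psi'(0)=0$ and $|\psi''(z)|\le1/(z+\tau)$.

**Lemma A.1.** *There are polynomials $\psi_0,\psi_1\in\Psi$ and numbers $0\le\beta\le Cm\rho_m(g)$ and $b_0,b_1=O(m\Lambda)$ such that*
$$B_mg(z)=b_0+b_1z+\beta\psi_0(z)+\beta\psi_1(1-z).$$
*Moreover, every $\psi\in\Psi$ satisfies $|\psi'|\le\Lambda$ and, for $x,y\in[0,1]$,*
$$|\psi'(x)-\psi'(y)|\le\frac{2\Lambda|x-y|}{\max(x,y)+\tau},\tag{1}$$
$$|\psi(x)-\psi(y)-\psi'(y)(x-y)|\le8\Lambda(\sqrt x-\sqrt y)^2.\tag{2}$$

*Proof.* We begin with the inequalities. Let $\mu_+=\max(x,y)+\tau$ and $\mu_-=\min(x,y)+\tau$. Between $x$ and $y$, the derivative $\psi'$ varies by at most $\ln(\mu_+/\mu_-)\le\ln(1+1/\tau)\le\Lambda$. In particular $|\psi'|\le\Lambda$.

If $\mu_-\ge\mu_+/2$, the logarithm is at most $2|x-y|/\mu_+$. Otherwise $2|x-y|/\mu_+>1$. In both cases it is at most $2\Lambda|x-y|/\mu_+$, which proves (1). Integrating and using $(x-y)^2\le4\mu_+(\sqrt x-\sqrt y)^2$ gives (2).

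For the decomposition, recall that $(B_mg)''(z)$ is $m(m-1)$ times a weighted average of the second differences of $g$ with step $1/m$, centered at $1/m,\dots,1-1/m$. Each of these is at most $\omega_{m/2}(g)$ in absolute value. Lemma 2.2 thus gives
$$\beta:=\max_z\big(z(1-z)+1/m\big)\,|(B_mg)''(z)|\le Cm\rho_m(g).$$

If $\beta=0$, take $\psi_0=\psi_1=0$. Otherwise define them by
$$\beta\psi_0''(z)=(1-z)(B_mg)''(z),\qquad\beta\psi_1''(1-z)=z(B_mg)''(z).$$
Both belong to $\Psi$, since $(1-z)(z+\tau)\le z(1-z)+1/m$. The remainder is affine. Its coefficients are $O(m\Lambda)$, because $\beta=O(m)$ and $|\psi_i|\le\Lambda$. ∎

The decomposition is computed from the values $g(i/m)$. Any upper estimate of $\beta$ within a factor of two works equally well.

### A.2 Accuracy of the Memory

Fix $\ell$ and define
$$w_j=\frac{|I_j|}n,\qquad u_j=\frac1{|I_j|}\sum_{i\in I_j}\ell(z_i),\qquad\hat u_j=\ell(K_j),$$
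$$v_j=\frac1n\sum_{i\le j}\ell(z_i),\qquad W_j=\tau+\sum_{\text{frames }i\text{ of }s_j}w_i\hat u_i .$$
Thus $u_n=v_n$ is the average loss of all the samples. The stack $s_j$ determines $\hat u_j$ and $W_j$, but it need not determine $u_j$ or $v_j$.

The intervals $I_j$ with $j<n$ have $2\Lambda$ possible lengths. Those of any one length are disjoint and cover half of the indices. Hence $\sum_{j<n}w_j=\Lambda$.

**Lemma A.2.** *In every run, $\mathbb E\hat u_n=\mathbb Eu_n=\mathbb E\ell(U)$ and $\mathbb E|u_n-\ell(U)|\le1/r$.*

*Proof.* After $i$ items of a block, consider $i$ times the loss of the reservoir, minus the total loss of these $i$ items. This is a martingale, however the items are chosen. So $\ell(z_j)$ minus the average loss of block $j$ has conditional mean zero given $\mathcal F_{j-1}$, and it lies in $[-1,1]$.

The average of these $n$ martingale differences is $u_n-\ell(U)$. It has mean zero and variance at most $1/n=1/r^2$. Finally, each merge is conditionally unbiased, so $\mathbb E\hat u_n=\mathbb Eu_n$. ∎

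**Lemma A.3.** *In every run, with probability at least $1-r^{-6}$, all $j$ satisfy*
$$\big|\sqrt{\hat u_j}-\sqrt{u_j}\big|\le\sqrt\tau,\qquad\tfrac13(v_j+\tau)\le W_j\le3(v_j+\tau).\tag{3}$$

*Proof.* Given the past, a merge produces an average $Z$ of $r$ i.i.d. variables in $[0,1]$. Their mean $a$ is the average loss of the two old sketches. Put $e_0=6\Lambda/r$. By Bernstein's inequality, $|Z-a|\le\sqrt{2ae_0}+e_0$ except with probability $2e^{-6\Lambda}$. In that case
$$|\sqrt Z-\sqrt a|\le\min\Big\{|Z-a|/\sqrt a,\ \sqrt{|Z-a|}\Big\}\le3\sqrt{e_0}.$$
With probability at least $1-r^{-6}$, this holds for all $n-1$ merges.

For nonnegative weights $\alpha_i$ with sum at most one, the Euclidean triangle inequality gives
$$\Big|\sqrt{\textstyle\sum_i\alpha_ia_i}-\sqrt{\textstyle\sum_i\alpha_ib_i}\Big|\le\max_i\big|\sqrt{a_i}-\sqrt{b_i}\big|.$$
The error in square roots therefore grows by at most $3\sqrt{e_0}$ at each of the $2\Lambda$ levels. Since $6\Lambda\sqrt{e_0}=\sqrt\tau$, the first claim follows. The same inequality gives $|\sqrt{W_j-\tau}-\sqrt{v_j}|\le\sqrt\tau$, which implies the second. ∎

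Every random variable to which we apply (3) below is $O(r^2)$ on all outcomes. The failure of (3) thus adds only $O(r^{-4})=O(\tau)$ to its expectation, and we absorb this term without further comment.

### A.3 Forecasts

We read $y\in Y$ as having levels $i=0,\dots,\Lambda$, where level $i$ consists of $r2^{-i}$ lists of length $2^i$. Let $w'$ denote the first half of a list $w$. For a function $\phi$, define
$$y[\phi,\ell]=\operatorname*{avg}_{w\in\text{level }0}\phi(\ell(w))+\sum_{i=1}^\Lambda\ \operatorname*{avg}_{w\in\text{level }i}\big(\phi(\ell(w))-\phi(\ell(w'))\big).$$

Let $\mu$ be a distribution on $\mathcal E^n$. A forecast is *drawn from $\mu$* if its lists are independent, and each is obtained by drawing a sequence $Z\sim\mu$ and sampling entries of $Z$ uniformly with replacement. This procedure involves neither $\phi$ nor $\ell$.

**Lemma A.4.** *Let $\psi\in\Psi$ and $v\ge0$, and suppose that $\ell(Z)\ge v$ almost surely under $\mu$. A forecast drawn from $\mu$ satisfies*
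$$\mathbb E\big(y[\psi',\ell]-\mathbb E_\mu\psi'(\ell(Z))\big)^2\le\frac\tau{v+\tau}.$$

*Proof.* Put $V=4\Lambda^2/(v+\tau)$. If $w$ consists of $2^i$ samples from $Z$, then $\ell(w)$ has conditional mean $\ell(Z)$ and conditional variance at most $2^{-i}\ell(Z)$. By (1),
$$\mathbb E\big(\psi'(\ell(w))-\psi'(\ell(Z))\big)^2\le V2^{-i}.$$
A term of level $i\ge1$ therefore has second moment at most $6V2^{-i}$. A term of level $0$ has second moment at most $\Lambda^2\le V$. By independence, the variance of $y[\psi',\ell]$ is at most $6V(\Lambda+1)/r$.

The expectation telescopes to $\mathbb E\psi'(\ell(w))$ for a list of length $r$, so the squared bias is at most $V/r$. The total is $(6\Lambda+7)V/r\le\tau/(v+\tau)$. ∎

### A.4 The Convex Function

Fix $\psi\in\Psi$. Put
$$G_j=y_j[\psi',\ell]\quad(j<n),\qquad G_n=\psi'(\hat u_n),\qquad D_j=G_{j^+}-G_j\quad(j<n).$$
Here $G_j$ is the learner's prediction of the slope of $\psi$ at the end of the episode, and $D_j$ is a revision of that prediction. We always have $|G_j|\le3\Lambda^2$. Define
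$$H=\psi(\hat u_n)-\hat u_nG_n+\frac1n\sum_{j\le n}\ell(z_j)G_j+\sum_{j<n}w_j\hat u_jD_j,$$
$$f_{\psi,\ell}=\mathbb EH+\sum_{j<n}w_j\,\mathbb E\Big[W_j\big(\mathbb E[D_j\mid s_j]\big)^2\Big].\tag{4}$$

The record of checkpoint $j^+$ determines $s_j$ and $D_j$. Each term of $H$ is therefore a function of a single record, and $\mathbb EH$ is linear in the record distribution $p$. Furthermore,
$$\mathbb E\Big[W_j\big(\mathbb E[D_j\mid s_j]\big)^2\Big]=\max_{h:\ |h|\le6\Lambda^2}\mathbb E\Big[W_j\big(2h(s_j)D_j-h(s_j)^2\big)\Big].$$
So $f_{\psi,\ell}$ is a maximum of linear functions of $p$ with coefficients $O(n\Lambda^4)$, and this defines it on the whole simplex. The maximum is computed separately for each value of $s_j$, and the maximizer provides a subgradient.

**Lemma A.5.** *In every run,*
$$\big|\mathbb E\psi(\ell(U))-\mathbb EH\big|\le Q+C\Lambda^2\tau,\qquad\text{where}\quad Q=\sum_{j<n}w_j\,\mathbb E\Big[W_j\big(\mathbb E[D_j\mid\mathcal F_j]\big)^2\Big].$$

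*Proof.* The indices $j$ with $i\in I_j$ are exactly $i,i^+,(i^+)^+,\dots,n$. Telescoping along this chain gives
$$\sum_{j<n}w_ju_jD_j=\frac1n\sum_{i\le n}\ell(z_i)(G_n-G_i).$$
Substituting into the definition of $H$,
$$\psi(u_n)-H=\Big[\psi(u_n)-\psi(\hat u_n)-\psi'(\hat u_n)(u_n-\hat u_n)\Big]+\sum_{j<n}w_j(u_j-\hat u_j)D_j .$$
By (2) and (3), the bracket has expected absolute value $O(\Lambda\tau)$.

The error $u_j-\hat u_j$ is $\mathcal F_j$-measurable, so inside the expectation we may replace $D_j$ by $\mathbb E[D_j\mid\mathcal F_j]$. Since $|xy|\le x^2/W_j+W_jy^2$, the expectation of the last sum is at most
$$Q+\mathbb E\sum_{j<n}\frac{w_j(u_j-\hat u_j)^2}{W_j}$$
in absolute value. Under (3) we have $(u_j-\hat u_j)^2\le8\tau u_j+2\tau^2$. Using also $W_j\ge\tau$,
$$\sum_{j<n}\frac{w_j(u_j-\hat u_j)^2}{W_j}\le24\tau\sum_{j<n}\frac{w_ju_j}{v_j+\tau}+2\Lambda\tau .$$

Now $w_ju_j=v_j-v_{j-|I_j|}$, so the $j$-th fraction on the right is at most $\ln\frac{v_j+\tau}{v_{j-|I_j|}+\tau}$. Intervals of one length are disjoint, so their logarithms sum to at most $\ln(1+1/\tau)\le\Lambda$. There are $2\Lambda$ lengths, and the right side is $O(\Lambda^2\tau)$.

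Finally, Lemma A.2 gives $|\mathbb E\psi(u_n)-\mathbb E\psi(\ell(U))|\le\Lambda/r\le\tau$. ∎

**Lemma A.6.** *For every $q\in\Delta$,* $\;\mathbb E_q\psi(\ell(U))\le f_{\psi,\ell}(p(q))+C/m$.

*Proof.* The process of $q$ is Markov, and $s_j$ determines both $G_j$ and the lifted state after checkpoint $j$. Hence $\mathbb E[D_j\mid\mathcal F_j]=\mathbb E[D_j\mid s_j]$, and the second term of (4) equals $Q$. Apply Lemma A.5 and $\Lambda^3\tau\le1/m$. ∎

We now define $q^\pi$. The *honest run* of $\pi$ chooses its real actions by $\pi$, ignoring the memory, and its transitions follow $P$. At checkpoint $j$ it draws $y_j$ from the conditional distribution of $(z_1,\dots,z_n)$, given the real transitions and reservoir coins so far. Let $q^\pi$ be the occupancy measure of this run. It lies in $\Delta$, its real steps follow $P$, and it does not depend on $\psi$ or $\ell$. The honest run is used only in the analysis.

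**Lemma A.7.** *For every $\pi$,* $\;f_{\psi,\ell}(p(q^\pi))\le\mathbb E[\psi(\ell(U))\mid P,\pi]+C/m$.

*Proof.* The value (4) depends only on the distribution of records, so we may evaluate it in the honest run. Let $\Theta_j=\mathbb E[\psi'(u_n)\mid\mathcal F_j]$, which is a martingale.

Forecasts and merges do not influence the samples in this run. Thus $\Theta_j$ is the mean of $\psi'(u_n)$ under the distribution from which $y_j$ is drawn. Under that distribution $u_n\ge v_j$. Lemma A.4 gives
$$\mathbb E\big[(v_j+\tau)(G_j-\Theta_j)^2\big]\le\tau\qquad(j<n).$$
For $j=n$ we have $\Theta_n=\psi'(u_n)$, and the same expectation is $O(\Lambda^2\tau)$ by (1) and (3).

By the martingale property,
$$\mathbb E[D_j\mid\mathcal F_j]=\mathbb E[G_{j^+}-\Theta_{j^+}\mid\mathcal F_j]-(G_j-\Theta_j).$$
Under (3), $W_j\le3(v_j+\tau)\le3(v_{j^+}+\tau)$. Jensen's inequality therefore yields
$$\mathbb E\Big[W_j\big(\mathbb E[D_j\mid\mathcal F_j]\big)^2\Big]\le2\,\mathbb E\big[W_j(G_{j^+}-\Theta_{j^+})^2\big]+2\,\mathbb E\big[W_j(G_j-\Theta_j)^2\big]=O(\Lambda^2\tau).$$
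Summing with the weights $w_j$ gives $Q=O(\Lambda^3\tau)=O(1/m)$.

Since $W_j$ is a function of $s_j$, Jensen's inequality also shows that the second term of (4) is at most $Q$. By Lemma A.5,
$$f_{\psi,\ell}(p(q^\pi))\le\mathbb E\psi(\ell(U))+2Q+C\Lambda^2\tau .\qquad∎$$

**Proof of Theorem 3.1.** With the decomposition of Lemma A.1, set
$$f=b_0+b_1\,\mathbb E\,\ell(K_n)+\beta f_{\psi_0,\ell}+\beta f_{\psi_1,1-\ell}.$$
This function is convex, and part 1 follows from the discussion after (4).

By Lemma A.2, the affine part is exact in every run. By Lemmas A.6 and A.7, the two other terms contribute an error of $O(\beta/m)=O(\rho_m(g))$ to each of parts 2 and 3. Replacing $B_mg$ by $g$ costs a further $\rho_m(g)$. ∎

## B Proof of Theorem 7.1

Constants in this section may depend on $\lambda$ or $\alpha$. Let $e_m=1/m$ for mean-variance and entropic risk, and $e_m=m^{-1/2}$ for CVaR. The functions $g_\theta$ are uniformly bounded, so our results apply to them after rescaling. Also, $\rho_m(g_\theta)=O(e_m)$ uniformly in $\theta$.

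**Upper bound.** Each $y\in Y$ proposes a parameter $\theta_t(y)$ for episode $t$.

- For mean-variance, it is $y[z,\ell_t]$ clipped to $[0,1]$.
- For entropic risk, clip $y[e^{\lambda z},\ell_t]$ to $[1,e^\lambda]$, take the logarithm and divide by $\lambda$.
- For CVaR, it minimizes $y[g_\theta,\ell_t]$ over the multiples $\theta$ of $1/r$ in $[0,1]$.

For each $y$, run a copy of the algorithm of Section 4 with the criteria $g_{\theta_t(y)}$. All copies share the confidence sets. In each episode, select the copy to execute by exponential weights, using the values $f_t^y(p_t^y)$ as losses. These values are available for all copies and are $O(F)$. The selection thus has expected regret $O(F\sqrt{T\ln|Y|})=O(m^4\sqrt{T\ln N})$.

Take $\delta=1/T$. Since $\varrho(Z)\le\mathbb Eg_\theta(Z)$ for every $\theta$, Theorem 3.1 and Lemmas 5.3 and 5.4 bound the learner's expected total risk by
$$\min_{y,\pi}\sum_t\mathbb E\big[g_{\theta_t(y)}(\ell_t(U))\mid P,\pi\big]+O(e_mT)+\mathrm{poly}(N,m)\,\tilde O(\sqrt T).$$

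Fix the best policy $\pi$, and draw $y$ from the distribution of $(z_1,\dots,z_n)$ under $\pi$. It suffices to show that, in each episode, using $\theta_t(y)$ in place of the optimal parameter costs $O(e_m)$ in expectation.

Let $\phi$ be $O(1)$-Lipschitz. A term of level $i\ge1$ in $y[\phi,\ell_t]$ is $O(|\ell_t(w)-\ell_t(w')|)$. By Hoeffding's inequality, its sub-Gaussian norm is $O(2^{-i/2})$. Centered terms of level $0$ are bounded. The bias is $O(r^{-1/2})$, by telescoping and Lemma A.2. Hence
$$y[\phi,\ell_t]-\mathbb E[\phi(\ell_t(U))\mid P,\pi]$$
has sub-Gaussian norm $O(\sqrt{\Lambda/r})$.

For mean-variance and entropic risk, $\theta\mapsto\mathbb Eg_\theta$ has a bounded second derivative and is stationary at its minimizer. The excess is at most a constant times the squared estimation error, so its mean is $O(\Lambda/r)=O(e_m)$.

For CVaR, the excess is at most $O(1/r)$ plus twice the largest estimation error over the $r+1$ grid points. Its mean is $O(\Lambda/\sqrt r)=O(e_m)$.

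There are $|Y|=N^{r(\Lambda+1)}$ copies, so average regret $O(e_m)$ is achieved in time $N^{O(m\log^8m)}$.

**Lower bound.** Take the instance of Theorem 6.1 with $a=1/2$ and any large even $k$. Add an initial step that leads, with equal probability, to this instance or to a parallel path of the same length. All new transitions have loss $1/2$.

For a deterministic choice of actions, the average loss is $1/2$ or $1/2+x$ with equal probability, where $x=S/(k+1)$. Its risk is $\frac12+\frac x2+\chi(x)$, where for the three measures, respectively,
$$\chi(x)=\frac{\lambda x^2}4,\qquad\chi(x)=\frac1\lambda\ln\cosh\frac{\lambda x}2,\qquad\chi(x)=\min\Big\{1,\frac{1-\alpha}\alpha\Big\}\frac{|x|}2 .$$

A satisfying assignment has risk $1/2$, and every choice has expected risk at least $1/2$. For a bad trajectory, $|S|\ge\sqrt{\gamma_1k/4}$ with probability at least $\gamma_1/12$. Its expected risk is therefore at least $1/2+\Gamma$, with $\Gamma=\Omega(e_k)$. Each $\varrho$ is concave in the distribution, so the risk of a randomized policy is at least the average risk of its deterministic components.

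Suppose the formula is satisfiable and the average regret is at most $\Gamma/4$. Then in some episode the learner enters the instance and plays a trajectory that is not bad with probability at least $\frac12\cdot\frac34$. Three independent simulations find such a trajectory with probability above $2/3$. As in Theorem 6.1, Gap-ETH gives $\kappa_\varrho(\Gamma/4)=\Omega(k)$. ∎
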